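# Every Compact Subset of the Line Occurs as a Solution Set in Box-Constrained Semilinear Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed control of a semilinear heat equation with Neumann boundary condition, finite control bounds, and a quadratic tracking functional without terminal term is considered. The Tikhonov parameter may be positive or zero. The nonlinearity is locally of class $C^{2,1}$, has a derivative bounded from below, and is not affine on the range of the admissible states. Only the bounded target is varied.

It is proved that every $F\in C^{2,1}([0,1])$ with $F'(0)<0<F'(1)$ is, up to scaling and an additive constant, exactly the cost landscape of such a problem. The stationary points, local solutions, and global solutions correspond one-to-one to those of $F$. Hence every nonempty compact subset of $\mathbb R$, for instance an interval or a Cantor set, is bi-Lipschitz equivalent to the set of optimal controls for some target. Moreover, a unique optimal control can be less stable with respect to the initial data than any prescribed modulus of continuity. Without control bounds, Cantor sets and such instability are impossible for analytic nonlinearities and a positive Tikhonov parameter.

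**Keywords** Semilinear parabolic equations · Optimal control · Non-uniqueness of minimizers · Structure of the solution set · Stability with respect to initial data

**Mathematics Subject Classification** 35K58 · 49J20 · 49K20 · 49K40

## 1 Introduction

This paper deals with the problem

$$(P)\quad \min_{u\in\mathcal U_{ad}} J(u):=\frac12\int_Q (y_u-y_Q)^2\,dx\,dt+\frac\kappa2\int_Q u^2\,dx\,dt .$$

Here $y_u$ solves

$$\partial_t y-\Delta y+f(y)=u\ \text{ in } Q=\Omega\times(0,T),\qquad \partial_\nu y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0, \tag{1.1}$$

and $\mathcal U_{ad}=\{u\in L^\infty(Q):\alpha\le u\le\beta\}$ with finite $\alpha<\beta$.

Casas and Tröltzsch [4] studied two questions for this problem. They proved that local solutions satisfying a sufficient second order condition are Lipschitz or Hölder stable with respect to $y_0$. For $f(y)=y^3-y$, they also gave an example with two local solutions, which shows that the quadratic objective does not hide a convex problem. One would like to know how complicated the set of solutions can be, and how much stability remains without a second order condition.

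We show that every one-dimensional picture occurs, and that no rate of stability remains. Fix $\Omega,T,y_0,\alpha,\beta$, $\kappa\ge0$, and $f$ as in Sect. 2. If the control-to-state mapping is affine on $\mathcal U_{ad}$, then (P) is strictly convex. In every other case Theorem 3.1 applies. Given $F\in C^{2,1}([0,1])$ with $F'(0)<0<F'(1)$, it provides a target $y_Q\in L^\infty(Q)$ and a curve of controls $u_\xi$ such that

$$J(u_\xi)=c_1+c_2F(\xi),\qquad c_2>0 .$$

The stationary points of (P) are exactly the controls $u_\xi$ with $F'(\xi)=0$.

In particular, the global solutions can form a finite set of any size, a convergent sequence, a Cantor set, or an arc (Corollary 3.1). This holds for the Schlögl equation, on every admissible domain, and for arbitrarily large $\kappa$. Theorem 6.1 shows that the stability estimates of [4] have no substitute in the absence of second order conditions, even if (P) has only one stationary point.

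The closest earlier results produce two solutions. Pighin [11] found targets with two global minimizers for elliptic problems on a ball. Christof and Hafemeyer [5] proved non-uniqueness for general non-affine, weakly continuous control-to-state mappings. They have no control bounds, and they must vary a desired control as well as the target. Multiple stationary points were computed numerically in [7], and a criterion for uniqueness is given in [1]. For the role of second order conditions in the analysis of value functions, see [6, 9]. We know of no published result that prescribes an infinite solution set, or the whole set of stationary points, by the choice of the target.

Our proof designs the adjoint state and reads off the target from it, as is customary for test examples [15]. The difficulty is that one target must serve a continuum of controls exactly. A large, rapidly oscillating adjoint state freezes the control outside a short time window and some much thinner layers. In the window, the nonlinearity acts through a positive integral operator. We let a switching front cross the window, and we tune its motion by a fixed point argument until a Lagrange multiplier equals a multiple of $F'$. This is done for $\kappa>0$ in Sect. 4 and for $\kappa=0$ in Sect. 5.

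The approach is a global form of the Lyapunov–Schmidt reduction, and Sect. 5 uses the sliding method [2]. In spirit, it is related to the realization of vector fields in parabolic equations [12].

The targets that we construct are bounded, but they are large and we claim no smoothness for them. We do not treat a terminal observation, and we leave open which sets of dimension at least two occur as solution sets.

## 2 Assumptions and Preliminary Results

Except in Proposition 6.1, the following is assumed.

**(A1)** $\Omega\subset\mathbb R^n$, $1\le n\le3$, is bounded, open, and connected, with Lipschitz boundary $\Gamma$. Moreover, $0<T<\infty$ and $y_0\in L^\infty(\Omega)$.

**(A2)** $f\in C^2(\mathbb R)$, $f''$ is locally Lipschitz, and $f'$ is bounded from below.

**(A3)** $\kappa\ge0$ and $-\infty<\alpha<\beta<\infty$.

**(A4)** The mapping $G:u\mapsto y_u$ is not affine on $\mathcal U_{ad}$.

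We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ or $L^p(\Omega)$. The norms of $L^\infty(\Omega\times(\tau,T))$ and $C^{1/2}([\tau,T];L^\infty(\Omega))$ are denoted by $\|\cdot\|_{\infty,\tau}$ and $\|\cdot\|_{1/2,\tau}$. We also need

$$\|v\|_*=\operatorname*{ess\,sup}_{x\in\Omega}\int_0^T|v(x,t)|\,dt .$$

For $a\in L^\infty(Q)$, let $S_av$ be the solution of $\partial_tz-\Delta z+az=v$, $\partial_\nu z=0$, $z(0)=0$. Its adjoint $S_a^*$ solves the corresponding backward problem with zero final value. For bounded $v$, both solutions belong to the space $C_b(Q)$ of bounded continuous functions. We have

$$S_a-S_{\tilde a}=S_a(\tilde a-a)S_{\tilde a}, \tag{2.1}$$

and the same identity holds for $S_a^*$.

We recall some facts from [4, Sect. 2]. The mapping $G:L^3(Q)\to L^\infty(Q)$ is of class $C^2$, and it maps weakly convergent sequences to uniformly convergent ones. For every $y_Q\in L^\infty(Q)$, problem (P) has a solution. With the adjoint state $\varphi_u=S^*_{f'(y_u)}(y_u-y_Q)$,

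$$J'(u)v=\int_Q(\varphi_u+\kappa u)v,\qquad J''(u)v^2=\int_Q\big[(1-f''(y_u)\varphi_u)(S_{f'(y_u)}v)^2+\kappa v^2\big]. \tag{2.2}$$

A control $u\in\mathcal U_{ad}$ is *stationary* if $J'(u)(v-u)\ge0$ for all $v\in\mathcal U_{ad}$. Local solutions are understood in the sense of $L^1(Q)$, or equivalently of any $L^p(Q)$ with $p<\infty$. They are stationary.

**Lemma 2.1** *Assumption (A4) holds if and only if there is a constant control $\hat u\in(\alpha,\beta)$ whose state $\hat y$ satisfies $f''(\hat y)\not\equiv0$.*

**Proof** By comparison, $y_\alpha\le y_u\le y_\beta$ for all $u\in\mathcal U_{ad}$. The values $y_c(x,t)$ for constant $c\in[\alpha,\beta]$ fill the interval $[y_\alpha(x,t),y_\beta(x,t)]$. If no such $\hat u$ exists, then $f$ is affine on each of these intervals. Convex combinations of states then solve (1.1), so $G$ is affine on $\mathcal U_{ad}$.

Conversely, if $G$ is affine, then $G''(c)(1,1)=0$ for $c\in(\alpha,\beta)$. This means $f''(y_c)(G'(c)1)^2=0$, and $G'(c)1>0$ in $Q$. □

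Thus (A4) says that $f$ is not affine on the range of the admissible states. It holds for every non-affine analytic $f$.

The Neumann heat kernel $k$ of $\Omega$ satisfies, for $0<t\le T$,

$$k(t,x,x')+t|\partial_tk(t,x,x')|\le Ct^{-n/2}e^{-|x-x'|^2/(Ct)},\qquad \inf_{t\ge\tau,\,x,x'}k(t,x,x')>0\quad(\tau>0); \tag{2.3}$$

see [8, Chap. 3] and [10, Chap. 6].

**Lemma 2.2** *With a constant depending only on $\Omega$, $T$, and a bound for $\|a\|_\infty$, the operators $S_a$ and $S_a^*$ satisfy*

$$\|S_av\|_\infty\le C\|v\|_3,\qquad \|S_av\|_4\le C\|v\|_*, \tag{2.4}$$

$$\|S_av\|_p\le C\int_0^T\|v(t)\|_p\,dt\quad(p=2,\infty),\qquad \|S_av\|_{1/2,0}\le C\|v\|_\infty . \tag{2.5}$$

*Moreover, for $0\le\tau<T$,*

$$\|\partial_tS_a^*v\|_{\infty,\tau}\le C(1+\|a\|_{1/2,\tau})\|v\|_{1/2,\tau}. \tag{2.6}$$

**Proof** By comparison, $|S_av|\le CS_0|v|$. From (2.3) we get

$$\|k(\cdot,x,\cdot)\|_{L^{3/2}(Q)}\le C,\qquad \|k(\cdot,x,x')\|_{L^4(0,T)}\le C|x-x'|^{1/2-n}.$$

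The last function is integrable in $x'$. The inequalities of Hölder, Young, and Minkowski now give (2.4).

The first estimate in (2.5) holds because $e^{t\Delta}$ is a contraction on $L^p(\Omega)$. By (2.3), $e^{(t+h)\Delta}-e^{t\Delta}$ has norm at most $C(h/t)^{1/2}$ on $L^\infty(\Omega)$. Applied to $S_av=S_0(v-aS_av)$, this yields the second estimate.

Finally, let $\psi=S_a^*v$ and $g=v-a\psi$. Then

$$\partial_t\psi(t)=-e^{(T-t)\Delta}g(t)-\int_t^T\Delta e^{(t'-t)\Delta}\big(g(t')-g(t)\big)\,dt' .$$

Since $\Delta e^{t\Delta}$ has norm at most $C/t$ on $L^\infty(\Omega)$, we obtain (2.6). □

In particular, the admissible states are uniformly bounded in $L^\infty(Q)$ and in $\|\cdot\|_{1/2,\tau}$ for each $\tau>0$.

The space $\mathcal W=S_0^*(L^\infty(Q))$ consists of the possible adjoint states. It contains $C_c^\infty(Q)$ and the Lipschitz functions of $t$ that vanish at $T$.

**Lemma 2.3** *Let $\xi\mapsto Y_\xi$ be Lipschitz from $[0,1]$ to $C_b(Q)$, where $Y_\xi=S_0^*g_\xi$ and $\sup_\xi\|g_\xi\|_\infty<\infty$. If $\theta:[0,T]\to[0,1]$ is Lipschitz, then $Y_\theta(x,t):=Y_{\theta(t)}(x,t)$ belongs to $\mathcal W$.*

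**Proof** For a Lipschitz function $\omega(t)$ we have $\omega S_0^*g=S_0^*(\omega g-\omega'S_0^*g)$. Let $Y^m$ be the piecewise linear interpolant of $\xi\mapsto Y_\xi$ at the nodes $j/m$. Then $Y^m_\theta=S_0^*g^m$ with

$$\|g^m\|_\infty\le\sup_\xi\|g_\xi\|_\infty+\operatorname{Lip}(\theta)\operatorname{Lip}(Y).$$

It remains to pass to a weak* limit as $m\to\infty$. □

## 3 The Realization Theorem

**Theorem 3.1** *Assume (A1)–(A4), and let $F\in C^{2,1}([0,1])$ satisfy $F'(0)<0<F'(1)$. Then there exist a target $y_Q\in L^\infty(Q)$, a continuous affine functional $\ell$ on $L^1(Q)$, a Lipschitz curve $[0,1]\ni\xi\mapsto u_\xi\in\mathcal U_{ad}\subset L^1(Q)$ with $\ell(u_\xi)=\xi$, and constants $c_1\in\mathbb R$ and $c_2,c_3>0$ with the following properties.*

*(i) $J(u_\xi)=c_1+c_2F(\xi)$ for all $\xi\in[0,1]$.*

*(ii) $u_\xi$ is the unique minimizer of $J$ on $\{u\in\mathcal U_{ad}:\ell(u)=\xi\}$.*

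*(iii) The stationary points of (P) are exactly the controls $u_\xi$ with $F'(\xi)=0$.*

*(iv) $\varphi_{u_\xi}(0)-\varphi_{u_{\xi'}}(0)\ge c_3(\xi'-\xi)$ in $\Omega$ whenever $\xi<\xi'$.*

**Corollary 3.1** *In Theorem 3.1, the local and the global solutions of (P) are exactly the controls $u_\xi$ for which $\xi$ is a local or a global minimizer of $F$, respectively. Consequently, for every nonempty compact set $\mathcal C\subset\mathbb R$ there is a target such that the set of global solutions, with the metric of $L^1(Q)$, is bi-Lipschitz equivalent to $\mathcal C$.*

**Proof** The curve is bi-Lipschitz because $\ell(u_\xi)=\xi$. By (iii) and (i), every local solution is of the form $u_\xi$ with a local minimizer $\xi$ of $F$.

Conversely, a local minimizer $\xi$ of $F$ lies in $(0,1)$. For admissible $u$ near $u_\xi$, properties (ii) and (i) give $J(u)\ge J(u_{\ell(u)})\ge J(u_\xi)$. The statement on global solutions follows from (i), (iii), and the solvability of (P).

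After an affine change of variable, $\mathcal C\subset(0,1)$. We then take a smooth $F\ge0$ that vanishes exactly on $\mathcal C$ and satisfies $F'(0)<0<F'(1)$. □

The rest of this section prepares the proof of Theorem 3.1.

### 3.1 The Limit Operator

Take $\hat u,\hat y$ from Lemma 2.1 and put $\hat a=f'(\hat y)$. Choose $\rho\in C_c^\infty(Q)$ such that $\rho f''(\hat y)\ge0$ and $\rho f''(\hat y)\not\equiv0$. Choose $t_0>0$ with $\operatorname{supp}\rho\subset\Omega\times(3t_0,T)$.

For $h\in L^2(\Omega)$, let $Zh$ vanish for $t<t_0$ and solve $\partial_tz-\Delta z+\hat az=0$, $\partial_\nu z=0$, $z(t_0)=h$ for $t>t_0$. We define

$$\mathcal Kh=S^*_{\hat a}\big(\rho f''(\hat y)Zh\big),\qquad K_0h=(\mathcal Kh)(\cdot,t_0).$$

Since $\int_\Omega h'K_0h=\int_Q\rho f''(\hat y)\,Zh\,Zh'$, the operator $K_0$ is symmetric and positive semidefinite. Comparison and (2.3) give $c_0>0$ such that

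$$c_0\int_\Omega h\le\mathcal Kh\le C\int_\Omega h\quad\text{in }\Omega\times[0,2t_0]\quad\text{for all }h\ge0. \tag{3.1}$$

By Lemma 2.2,

$$\|\mathcal Kh\|_\infty+\|\partial_t\mathcal Kh\|_{\infty,\tau}\le C_\tau\|h\|_\infty\qquad(\tau>0). \tag{3.2}$$

Finally, we fix the amplitude

$$A=2+\|\rho\|_\infty+\sup_{u,\tilde u\in\mathcal U_{ad}}\big\|S^*_{f'(y_u)}\big((f'(y_u)-f'(y_{\tilde u}))\rho\big)\big\|_\infty .$$

### 3.2 The Window and the Ramps

A number $l\in[1,2]$ will be specified in Sects. 4 and 5. For small $\delta>0$, put

$$I=(t_0,t_0+l\delta),\qquad W=\Omega\times I,\qquad s=\frac{t-t_0}\delta,\qquad Mv=\int_Iv(\cdot,t)\,dt .$$

We call $W$ the window. By (3.2), $|\mathcal Kh-K_0h|\le C\delta\|h\|_\infty$ in $W$.

Let $\vartheta=(\hat u-\alpha)/(\beta-\alpha)$, and divide $[0,T]$ into equal intervals of length at most $\delta$. Consider the step function that equals $-1/\vartheta$ on the first fraction $\vartheta$ of each interval and $1/(1-\vartheta)$ on the rest. Reset it to zero on $I$ and at $t=T$. Then replace each jump by an affine transition on an adjacent interval of length $w$ outside $I$. We call these intervals ramps and denote the resulting function by $\zeta$.

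We take $w$ so small that the ramps are disjoint and have total length at most $\delta^2$. They lie in $[\tau_\delta,T]$ for some $\tau_\delta>0$ independent of $w$. Let $R$ be the product of $\Omega$ with their union. The function $\zeta$ is Lipschitz and bounded independently of $\delta$ and $w$. Furthermore:

- $\zeta=0$ on $I$, and $\zeta(T)=0$;
- $|\zeta|\ge1$ in $Q\setminus(W\cup R)$;
- $1/w\le|\zeta'|\le C/w$ on the ramps;
- $|\int_0^t\zeta|\le C\delta$ for all $t$.

**Convention.** The constants $C$ and the symbols $O(\cdot)$ are independent of $\delta$ and $w$. A constant $C_\delta$ may depend on $\delta$ but not on $w$. The symbol $o(1)$ refers to $\delta\to0$, uniformly in $w$ and in all functions involved. For functions, $O(\cdot)$ and $o(\cdot)$ refer to the supremum norm. We first choose $\delta$ small, and then $w$.

We fix a smooth function $\chi(t)$ with $\chi=1$ on $[0,2t_0]$ and $\chi(T)=0$, and we define

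$$P=\rho+A\zeta\in\mathcal W,$$

$$\mathcal U_\delta=\{u\in\mathcal U_{ad}:\ \text{outside }W\cup R,\ u=\alpha\text{ where }\zeta>0\text{ and }u=\beta\text{ where }\zeta<0\}.$$

Note that $P=0$ in $W$. For $u\in\mathcal U_\delta$, we have $u-\hat u=-(\beta-\alpha)\vartheta(1-\vartheta)\zeta$ outside $W\cup R$. Since $S_0\zeta=\int_0^t\zeta$, the relations (2.1) and (2.5) imply

$$\|y_u-\hat y\|_\infty\le C\delta,\qquad\|y_u-y_{\tilde u}\|_\infty\le C\delta\|u-\tilde u\|_\infty\qquad(u,\tilde u\in\mathcal U_\delta). \tag{3.3}$$

Suppose that a function $p$ satisfies $|\partial_t(p-A\zeta)|\le1/w$ in $R$. As $A\ge2$, it is monotone in $t$ on each ramp, with slope at least $1/w$ in modulus. Hence

$$\big\|1_{R\cap\{|p-\lambda|\le d\}}\big\|_*\le2\delta^2d\qquad(\lambda\in\mathbb R,\ d\ge0). \tag{3.4}$$

For $u,\tilde u\in\mathcal U_{ad}$ and $p\in L^\infty(Q)$, put $a_j=\int_0^1f^{(j)}(y_{\tilde u}+\lambda(y_u-y_{\tilde u}))\,d\lambda$ for $j=1,2$, and

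$$K[u,\tilde u,p]v=S^*_{f'(y_u)}\big((a_2p-\delta)S_{a_1}v\big).$$

Because $S_{a_1}(u-\tilde u)=y_u-y_{\tilde u}$, we have

$$K[u,\tilde u,p](u-\tilde u)=S^*_{f'(y_u)}\big((f'(y_u)-f'(y_{\tilde u}))p-\delta(y_u-y_{\tilde u})\big). \tag{3.5}$$

Subtracting two adjoint equations and using (2.2), we find for any target

$$\delta(\varphi_u-\varphi_{\tilde u})=-K[u,\tilde u,\delta\varphi_{\tilde u}](u-\tilde u),\qquad \delta J''(u)v^2=\kappa\delta\|v\|_2^2-\int_Qv\,K[u,u,\delta\varphi_u]v. \tag{3.6}$$

### 3.3 Three Auxiliary Results

**Lemma 3.1** *Let $\mathcal G$ be bounded in $L^\infty(Q)$, and also in $C^{1/2}(I';L^\infty(\Omega))$ for every compact interval $I'\subset(0,T]\setminus\{t_0\}$. Then $S_a^*(\zeta g)=o(1)$, uniformly for $g\in\mathcal G$ and $a$ in a bounded subset of $L^\infty(Q)$.*

**Proof** By (2.1), we may take $a=0$. Then

$$S_0^*(\zeta g)(t)=\int_t^T\zeta(t')e^{(t'-t)\Delta}g(t')\,dt' .$$

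The $\tau$-neighborhoods of $0$, $t_0$, and $t$ contribute at most $C\tau$. On the remaining intervals, $t'\mapsto e^{(t'-t)\Delta}g(t')$ is Hölder continuous with values in $L^\infty(\Omega)$, uniformly in $t$ and $g$. We approximate it by step functions and use that the primitive of $\zeta$ is $O(\delta)$. Letting first $\delta\to0$ and then $\tau\to0$ proves the claim. □

**Lemma 3.2** *Let $u,\tilde u\in\mathcal U_\delta$, let $p,\tilde p$ be within $\sqrt\delta$ of $P$ in $L^\infty(Q)$, and put $K=K[u,\tilde u,p]$. For $v\in L^\infty(Q)$ vanishing outside $W\cup R$,*

$$\|Kv\|_\infty\le C\|v\|_*,\qquad\|Kv-\mathcal KMv\|_\infty\le o(1)\|v1_W\|_*+C\|v1_R\|_*, \tag{3.7}$$

$$\|K[u,u,p]v-K[\tilde u,\tilde u,\tilde p]v\|_\infty\le C\big(\|y_u-y_{\tilde u}\|_\infty+\|p-\tilde p\|_\infty\big)\|v\|_* . \tag{3.8}$$

*If in addition $\|\partial_tp\|_{\infty,\tau_\delta}\le C/w$, then*

$$\|\partial_tKv\|_{\infty,\tau_\delta}\le C_\delta w^{-1/2}\|v\|_\infty . \tag{3.9}$$

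**Proof** The first part of (3.7) and the estimate (3.8) follow from (2.4), (2.1), and (A2). For (3.9), observe that $\|p\|_{1/2,\tau_\delta}\le Cw^{-1/2}$, and apply (2.5) and (2.6).

For the second part of (3.7), we may assume that $v$ vanishes outside $W$ and that $\|v\|_*=1$. Put $h=Mv$, so that $\|h\|_\infty\le1$. Let $z^0=e^{(t-t_0)\Delta}h$ for $t>t_0$, and $z^0=0$ for $t<t_0$.

For $\tau\ge4\delta$ and $t\ge t_0+\tau$, the bound for $\partial_tk$ gives $|S_0v-z^0|\le C\delta\tau^{-1-n/2}$. Both functions vanish before $t_0$ and are bounded in $L^4(Q)$. Their $L^3$-norms on $\Omega\times(t_0,t_0+\tau)$ are therefore at most $C\tau^{1/12}$. It follows that $\|S_0v-z^0\|_3=o(1)$.

Now $S_{a_1}v=S_0v-S_{a_1}(a_1S_0v)$ and $Zh=z^0-S_{\hat a}(\hat az^0)$. With (3.3), we get $\|S_{a_1}v-Zh\|_3=o(1)$. Using (2.4), (2.1), and (3.3) once more,

$$Kv=S^*_{\hat a}\big(Pf''(\hat y)Zh\big)+o(1)=\mathcal Kh+A\,S^*_{\hat a}\big(\zeta f''(\hat y)Zh\big)+o(1).$$

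Lemma 3.1 applies to the set $\{f''(\hat y)Zh:\|h\|_\infty\le1\}$, so the middle term is $o(1)$. □

**Lemma 3.3** *Let $u_0\in\mathcal U_\delta$ and $p_0\in\mathcal W$ with $p_0=P+O(\delta)$. Then there is $y_Q\in L^\infty(Q)$ with $\delta\varphi_{u_0}=p_0$. For this target and small $\delta$:*

*(a) $\delta\varphi_u=P+O(\delta)$ for all $u\in\mathcal U_\delta$;*

*(b) for every $u\in\mathcal U_{ad}$, the function $\varphi_u+\kappa u$ has the sign of $\zeta$ in $Q\setminus(W\cup R)$.*

*In particular, all stationary points lie in $\mathcal U_\delta$. Every $u\in\mathcal U_{ad}\setminus\mathcal U_\delta$ has a larger objective value than the element of $\mathcal U_\delta$ that agrees with it on $W\cup R$.*

**Proof** If $p_0=S_0^*g_0$, we take $y_Q=y_{u_0}-\delta^{-1}(g_0+f'(y_{u_0})p_0)$. By (3.5) and (3.6),

$$\delta\varphi_u-p_0=-S^*_{f'(y_u)}\big((f'(y_u)-f'(y_{u_0}))(\rho+A\zeta)\big)+O(\delta).$$

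Together with (3.3), this gives (a).

For arbitrary $u\in\mathcal U_{ad}$, the contribution of $A\zeta$ is $o(1)$ by Lemma 3.1. The definition of $A$ then yields

$$|\delta(\varphi_u+\kappa u)-A\zeta|\le A-2+o(1),$$

which proves (b). The last assertion follows by integrating $J'$ along the segment between the two controls. □

## 4 Proof of the Theorem. Case $\kappa>0$

### 4.1 The Limit Problem

By (3.1), the kernel of $K_0$ lies between two positive constants. By Jentzsch's theorem [13, Sect. V.6], its largest eigenvalue is positive and simple, with a positive eigenfunction $e$. Again by (3.1), $e$ is bounded and bounded away from zero. We scale $\rho$, before fixing $A$, and normalize $e$ so that

$$K_0e=\kappa e,\qquad \|e\|_\infty=(\beta-\alpha)/2 .$$

Since $K_0$ is compact and $\int_\Omega e\ne0$,

$$\mu:=\sup\Big\{\int_\Omega hK_0h:\ \|h\|_2=1,\ \int_\Omega h=0\Big\}<\kappa .$$

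We fix $\sigma\in(0,1/3)$ with $(1+2\sigma)\mu<\kappa$, and we put $l=1+2\sigma$.

For given $(\lambda,g)\in\mathbb R\times L^\infty(\Omega)$, consider the equations

$$\kappa h=B\,(K_0h+\lambda)+g,\qquad\int_\Omega h=\int_\Omega e \tag{4.1}$$

for $(h,B)\in L^\infty(\Omega)\times\mathbb R$. If $(\lambda,g)=0$, then $(e,1)$ is a solution. The linearization at this point is

$$(h',B')\mapsto\Big(\kappa h'-K_0h'-\kappa B'e,\ \int_\Omega h'\Big).$$

It is bijective by the Fredholm alternative, because $K_0$ maps $L^2(\Omega)$ into $L^\infty(\Omega)$. Hence (4.1) has a smooth solution branch $h(\lambda,g)$, $B(\lambda,g)$ near $(\lambda,g)=0$.

Let $\Lambda=\eta F'$ with $\eta>0$. For a curve $g:[0,1]\to L^\infty(\Omega)$, put

$$h_\xi=h(\Lambda'(\xi),g_\xi),\qquad b(\xi)=\sigma\xi+B(\Lambda'(\xi),g_\xi).$$

We fix $\eta$ and $\epsilon>0$, independently of $\delta$, so small that

$$|b(\xi)-\sigma\xi-1|\le\frac\sigma2,\qquad\frac\sigma2\le b'\le2\sigma,\qquad 2\epsilon\le K_0h_\xi+\Lambda'(\xi)\le\kappa(\beta-\alpha)-2\epsilon \tag{4.2}$$

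whenever the supremum norm and the Lipschitz constant of $g$ are at most $\epsilon$. This is possible because $F''$ is Lipschitz.

### 4.2 A Fixed Point Problem

Let $X$ be the set of pairs of curves $r:[0,1]\to C_b(Q)$ and $g:[0,1]\to L^\infty(\Omega)$ whose supremum norms and Lipschitz constants are at most $\epsilon$, and which satisfy $\|\partial_tr_\xi\|_{\infty,\tau_\delta}\le1/w$ for all $\xi$. With the supremum distance, $X$ is a complete metric space.

Given $(r,g)\in X$, put $E_\xi=\mathcal Kh_\xi+r_\xi$. By (4.2), for small $\delta$,

$$0<E_\xi+\Lambda'(\xi)<\kappa(\beta-\alpha)\quad\text{in }W. \tag{4.3}$$

We define Lipschitz functions $\theta$ and $q$ of $t$, both constant on each side of $I$, by the following table.

| range of $s$ | $\theta$ | $q$ |
|---|---|---|
| $s\le\sigma$ | $\max\{s/\sigma,0\}$ | $\beta$ |
| $\sigma\le s\le2\sigma$ | $1$ | $\beta$ |
| $2\sigma\le s\le1-\sigma$ | affine, from $1$ to $0$ | $\alpha+(\beta-\alpha)\theta$ |
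| $1-\sigma\le s\le b(0)$ | $0$ | $\alpha$ |
| $b(0)\le s\le b(1)$ | $b^{-1}(s)$ | $\alpha$ |
| $s\ge b(1)$ | $1$ | $\alpha$ |

Our candidates for the scaled adjoint states and the controls are

$$p_\xi=P+\delta\chi\,[\Lambda(\theta)-\kappa q]-\delta\int_\theta^\xi E_{\xi'}\,d\xi',\qquad u_\xi=\operatorname{Proj}_{[\alpha,\beta]}\Big(-\frac{p_\xi-\delta\Lambda(\xi)1_W}{\kappa\delta}\Big). \tag{4.4}$$

Since $p_\xi=P+O(\delta)$, we have $u_\xi\in\mathcal U_\delta$. In $R$, we have $|\partial_t(p_\xi-A\zeta)|\le C_\delta+\delta/w\le1/w$, so (3.4) holds for $p_\xi$. Also $\|\partial_tp_\xi\|_{\infty,\tau_\delta}\le C/w$.

In $W$, formula (4.4) reads

$$u_\xi=\operatorname{Proj}_{[\alpha,\beta]}\Big(q+\frac1\kappa\int_\theta^\xi\big(E_{\xi'}+\Lambda'(\xi')\big)\,d\xi'\Big).$$

Going through the table with (4.3), we see that, for $0<\xi<1$ and in $W$,

$$u_\xi=\beta\ \text{ if }s\le\sigma\xi,\qquad\alpha<u_\xi<\beta\ \text{ if }\sigma\xi<s<b(\xi),\qquad u_\xi=\alpha\ \text{ if }s\ge b(\xi). \tag{4.5}$$

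Therefore $u_\xi=u_0+\int_0^\xi v_{\xi'}\,d\xi'$, where

$$\kappa v_\xi=\big(E_\xi+\Lambda'(\xi)\big)1_{\{\sigma\xi<s<b(\xi)\}}+E_\xi\,1_{R\cap\{-\kappa\delta\beta<p_\xi<-\kappa\delta\alpha\}} .$$

With $K_\xi=K[u_\xi,u_\xi,p_\xi]$, we define a new pair by

$$r_\xi^+=\delta^{-1}\big(K_\xi v_\xi-\mathcal KMv_\xi\big),\qquad g_\xi^+=\int_{\sigma\xi}^{b(\xi)}\Big[(\mathcal Kh_\xi+r^+_\xi)(\cdot,t_0+\delta s)-K_0h_\xi\Big]ds .$$

**Lemma 4.1** *For small $\delta$ and $w$, the mapping $(r,g)\mapsto(r^+,g^+)$ has a fixed point in $X$. At this point, $r_\xi=o(1)$ and*

$$Mv_\xi=\delta h_\xi,\qquad\delta E_\xi=K_\xi v_\xi . \tag{4.6}$$

**Proof** We have $\|v_\xi1_W\|_*\le C\delta$ and $\|v_\xi1_R\|_*\le C\delta^2$. Hence (3.7) gives $r^+_\xi=o(1)$, and then $g^+_\xi=o(1)$. By (3.9) and (3.2),

$$\|\partial_tr^+_\xi\|_{\infty,\tau_\delta}\le C_\delta w^{-1/2}\le1/w .$$

Next, we compare the objects built from $(r,g,\xi)$ with those built from $(\tilde r,\tilde g,\tilde\xi)$, which we mark by a tilde. Let $d$ be $|\xi-\tilde\xi|$ plus the distance of the two pairs in $X$. From the definitions and $b'\ge\sigma/2$,

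$$\|h-\tilde h\|_\infty+\|E-\tilde E\|_\infty+|b(\xi)-\tilde b(\tilde\xi)|+\|\theta-\tilde\theta\|_\infty\le Cd .$$

Thus $\|p-\tilde p\|_\infty\le C\delta d$ and $\|u-\tilde u\|_\infty\le Cd$. By (3.3), $\|y_u-y_{\tilde u}\|_\infty\le C\delta d$.

In $R$, the indicator functions in $v$ and $\tilde v$ differ only where $p$ is within $C\delta d$ of $-\kappa\delta\alpha$ or $-\kappa\delta\beta$. With (3.4), we get

$$\|(v-\tilde v)1_W\|_*\le C\delta d,\qquad\|(v-\tilde v)1_R\|_*\le C\delta^2d . \tag{4.7}$$

Now (3.7) and (3.8) yield

$$\delta\|r^+-\tilde r^+\|_\infty\le\|(K-\mathcal KM)(v-\tilde v)\|_\infty+\|(K-\tilde K)\tilde v\|_\infty\le o(1)\,\delta d .$$

The integrand in $g^+$ is $o(1)$ and changes by $o(1)d$, while the limits of integration change by at most $Cd$. So $\|g^+-\tilde g^+\|_\infty\le o(1)d$ as well.

Taking equal pairs, we see that $X$ is mapped into itself. Taking $\xi=\tilde\xi$, we see that the mapping is a contraction. At the fixed point, (4.1) gives

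$$\frac\kappa\delta Mv_\xi=\int_{\sigma\xi}^{b(\xi)}(E_\xi+\Lambda'(\xi))\,ds=(b(\xi)-\sigma\xi)(K_0h_\xi+\Lambda'(\xi))+g_\xi=\kappa h_\xi .$$

Consequently, $\delta E_\xi=\mathcal KMv_\xi+\delta r_\xi^+=K_\xi v_\xi$. □

### 4.3 Conclusion of the Proof

From now on, we work at the fixed point.

*The target.* By (4.6), Lemma 2.3 applies to $Y_\xi=\int_0^\xi E_{\xi'}\,d\xi'$. Hence

$$p_0=P+\delta\chi[\Lambda(\theta)-\kappa q]+\delta Y_\theta\in\mathcal W .$$

We take $y_Q$ from Lemma 3.3.

By (4.7) and the boundedness of $v_\xi$, the curve $u_\xi$ is of class $C^1$ in $L^3(Q)$. By (4.6) and (3.6), both $p_\xi$ and $\delta\varphi_{u_\xi}$ solve the differential equation

$$\frac{dp}{d\xi}=-K[u_\xi,u_\xi,p]\,v_\xi\quad\text{in }L^\infty(Q).$$

Its right-hand side is affine and continuous in $p$, and the initial values agree. Thus $p_\xi=\delta\varphi_{u_\xi}$ for all $\xi$. Formula (4.4) now says that

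$$u_\xi\ \text{ is stationary for }\ u\mapsto J(u)-\Lambda(\xi)\int_Wu\ \text{ on }\mathcal U_{ad}. \tag{4.8}$$

*Proof of (i) and (iv).* Put $\ell(u)=(\delta\int_\Omega e)^{-1}\int_W(u-u_0)$. By (4.6) and (4.1), $\ell(u_\xi)=\xi$. Where $v_\xi\ne0$, we have $\varphi_{u_\xi}+\kappa u_\xi=\Lambda(\xi)1_W$. Therefore

$$\frac d{d\xi}J(u_\xi)=\Lambda(\xi)\int_Wv_\xi=\Big(\delta\eta\int_\Omega e\Big)F'(\xi),$$

which proves (i).

For $t\le2t_0$, we have $-\partial_\xi\varphi_{u_\xi}=E_\xi\ge c_0\int_\Omega e-o(1)$. Here we used (3.1) and $h_\xi\ge0$, which holds by (4.6) and (4.3). This proves (iv).

*Proof of (ii).* Let $u\in\mathcal U_\delta$ and $K=K[u,u,\delta\varphi_u]$. Consider the operator $v\mapsto(Kv-K_0Mv)|_W$ on functions vanishing outside $W$. It is symmetric, and by Lemma 3.3(a) and (3.7) its norm on $L^\infty(W)$ is $o(\delta)$. By duality and interpolation, its norm on $L^2(W)$ is $o(\delta)$ too.

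Let $v$ vanish outside $W\cup R$ and satisfy $\int_Wv=0$. By (2.5),

$$\|S_{f'(y_u)}(v1_W)\|_2\le C\delta^{1/2}\|v\|_2,\qquad\|S_{f'(y_u)}(v1_R)\|_2\le C\delta\|v\|_2 .$$

So the terms in $\int_QvKv$ that contain $v1_R$ are $O(\delta^{3/2})\|v\|_2^2$. Since $\int_\Omega Mv=0$ and $\|Mv\|_2^2\le(1+2\sigma)\delta\|v\|_2^2$, formula (3.6) gives

$$J''(u)v^2\ge\big(\kappa-(1+2\sigma)\mu-o(1)\big)\|v\|_2^2 .$$

Thus $J$ is strongly convex on each slice $\{u\in\mathcal U_\delta:\ell(u)=\xi\}$. By (4.8), $u_\xi$ is the unique minimizer and the unique stationary point of $J$ on this slice. Lemma 3.3 completes the proof of (ii).

*Proof of (iii).* If $F'(\xi)=0$, then $u_\xi$ is stationary by (4.8).

Conversely, let $u$ be stationary. Then $u\in\mathcal U_\delta$ and $u=\operatorname{Proj}_{[\alpha,\beta]}(-\varphi_u/\kappa)$. In $W$, put

$$\psi=\varphi_{u_1}-\Lambda(1)-\varphi_u,\qquad m=\operatorname*{ess\,sup}_W\ \psi^+/e .$$

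We have $u-u_1\le\psi^+/\kappa\le me/\kappa$ in $W$. For $s<2\sigma$, we have $u_1=\beta$ and hence $u-u_1\le0$. The rest of the window has length $\delta$, so $M(u-u_1)\le\delta me/\kappa$. By (3.6), (3.7), and the positivity of $K_0$,

$$\psi=\delta^{-1}K_0M(u-u_1)-\Lambda(1)+o(1)\le me-\Lambda(1)/2\quad\text{in }W .$$

Since $\Lambda(1)>0$, this forces $m=0$. Thus $u\le u_1$ in $W$. In the same way, $\Lambda(0)<0$ and $u_0=\alpha$ for $s>1-\sigma$ imply $u\ge u_0$ in $W$.

It follows that $\xi=\ell(u)\in[0,1]$. The control $u$ is stationary on its slice, so $u=u_\xi$. For $2\sigma<s<1-\sigma$, the control $u_\xi$ lies strictly between the bounds. There, $0=\varphi_u+\kappa u=\Lambda(\xi)$, and hence $F'(\xi)=0$. □

## 5 Proof of the Theorem. Case $\kappa=0$

In the window, the controls are now bang-bang with one switching time, like the control used in [4, Sect. 5.3]. We take $l=1$, $\theta=\operatorname{Proj}_{[0,1]}(s)$, and $k_0=c_0(\beta-\alpha)|\Omega|$. Let $\Lambda=\eta F'$, where $\eta>0$ is so small that $|\Lambda'|\le k_0/4$.

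### 5.1 Construction of the Curve

Let $X$ be the set of curves $r:[0,1]\to C_b(Q)$ with $r_0=0$, with Lipschitz constant at most $k_0/4$, and with $\|\partial_tr_\xi\|_{\infty,\tau_\delta}\le1/w$. It is complete for the supremum distance. For $r\in X$, put

$$Y_\xi=\xi(\beta-\alpha)\mathcal K1+r_\xi,\qquad p_\xi=P+\delta\chi\Lambda(\theta)-\delta(Y_\xi-Y_\theta).$$

Let $u_\xi=\beta$ where $p_\xi<\delta\Lambda(\xi)1_W$, and $u_\xi=\alpha$ elsewhere. As before, $u_\xi\in\mathcal U_\delta$, and $p_\xi$ satisfies (3.4) and $\|\partial_tp_\xi\|_{\infty,\tau_\delta}\le C/w$.

In $W$, by (3.1), the function $\xi\mapsto Y_\xi+\Lambda(\xi)$ increases with slope between $k_0/2$ and $C$. Hence, in $W$,

$$u_\xi=\beta\ \text{ if }s<\xi,\qquad u_\xi=\alpha\ \text{ if }s>\xi,\qquad|p_\xi-\delta\Lambda(\xi)|\le C\delta|s-\xi| . \tag{5.1}$$

A change of size $d$ in $\xi$ or $r$ changes $p_\xi$ by $O(\delta d)$. By (3.4), it changes $u_\xi1_R$ by $O(\delta^3d)$ in $\|\cdot\|_*$.

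We define

$$\hat p_\xi=p_0-K[u_\xi,u_0,p_0](u_\xi-u_0),\qquad r_\xi^+=\delta^{-1}(p_0-\hat p_\xi)-\xi(\beta-\alpha)\mathcal K1 .$$

**Lemma 5.1** *For small $\delta$ and $w$, the mapping $r\mapsto r^+$ is a contraction of $X$ into itself.*

**Proof** We have $r_0^+=0$ and $\hat p_\xi=P+O(\delta)$. Subtracting the equations (3.5) for $\hat p_\xi-p_0$ and $\hat p_{\xi'}-p_0$ gives

$$\hat p_\xi-\hat p_{\xi'}=-K[u_\xi,u_{\xi'},\hat p_{\xi'}](u_\xi-u_{\xi'}).$$

Since $M(u_\xi-u_{\xi'})=\delta(\beta-\alpha)(\xi-\xi')$, estimate (3.7) yields $\|r^+_\xi-r^+_{\xi'}\|_\infty\le o(1)|\xi-\xi'|$. The bound for $\partial_tr^+_\xi$ follows from (3.9) and (3.2). Thus $r^+\in X$.

Now change $r$ by $d$. The controls do not change in $W$. By (2.4), the states $y_{u_\xi}$ and $y_{u_0}$ therefore change by $O(\delta^3d)$ in $L^4(Q)$. The function $p_0$ changes by $O(\delta d)$, and in (3.5) it is multiplied by $f'(y_{u_\xi})-f'(y_{u_0})=O(\delta)$. By (2.1) and (2.4), $p_0-\hat p_\xi$ changes by $O(\delta^2d)$. Hence $r^+$ changes by $O(\delta d)$. □

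At the fixed point, $\hat p_\xi=p_0-\delta Y_\xi=p_\xi$. Lemma 2.3 shows that $p_0\in\mathcal W$, and we take $y_Q$ from Lemma 3.3. By (3.6), $p_\xi=\delta\varphi_{u_\xi}$ for all $\xi$. Thus (4.8) holds again. We put

$$\ell(u)=\frac1{\delta(\beta-\alpha)|\Omega|}\int_W(u-\alpha),$$

so that $\ell(u_\xi)=\xi$.

### 5.2 Conclusion of the Proof

**Lemma 5.2** *Let $u\in\mathcal U_{ad}$ and $\lambda\in\mathbb R$ be such that $u=\alpha$ where $\varphi_u>\lambda1_W$, and $u=\beta$ where $\varphi_u<\lambda1_W$. Then $u=u_\xi$ for some $\xi\in[0,1]$. Moreover, $\lambda\ge\Lambda(\xi)$ if $\xi>0$, and $\lambda\le\Lambda(\xi)$ if $\xi<1$.*

**Proof** By Lemma 3.3(b), $u\in\mathcal U_\delta$. For any $\xi$, the controls $u$ and $u_\xi$ differ in $R$ only where

$$|p_\xi|\le\|\delta\varphi_u-p_\xi\|_\infty\le C\|u-u_\xi\|_* .$$

By (3.4) and absorption,

$$\|(u-u_\xi)1_R\|_*\le C\delta^2\|(u-u_\xi)1_W\|_* . \tag{5.2}$$

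Let $\xi_+$ be the smallest $\xi$ with $u\le u_\xi$ in $W$. Let $\xi_-$ be the largest $\xi$ with $u\ge u_\xi$ in $W$, and put $d=\xi_+-\xi_-\ge0$. Then $\|(u-u_{\xi_\pm})1_W\|_*\le C\delta d$. From (3.6), (3.7), (5.2), and (3.1), we infer

$$\varphi_u-\varphi_{u_{\xi_+}}\ge\frac{c_0}\delta\int_W(u_{\xi_+}-u)-o(1)d\quad\text{in }W .$$

If $\xi_+>0$, then $u>\alpha$ on sets of positive measure arbitrarily close to $\{s=\xi_+\}$. On these sets, $\varphi_u\le\lambda$. With (5.1), we obtain

$$\lambda-\Lambda(\xi_+)\ge\frac{c_0}\delta\int_W(u_{\xi_+}-u)-o(1)d . \tag{5.3}$$

Symmetrically, if $\xi_-<1$,

$$\Lambda(\xi_-)-\lambda\ge\frac{c_0}\delta\int_W(u-u_{\xi_-})-o(1)d . \tag{5.4}$$

If $d>0$, both inequalities hold. Their sum gives $k_0d/4\ge(k_0-o(1))d$, which is false for small $\delta$. Hence $d=0$, and $u=u_\xi$ in $W$ for $\xi=\xi_\pm$. By (5.2), $u=u_\xi$ in $Q$. The inequalities for $\lambda$ are (5.3) and (5.4). □

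**Proof of Theorem 3.1 for $\kappa=0$** We have $\|u_{\xi'}-u_\xi\|_*\le C|\xi'-\xi|$, so the curve is Lipschitz in $L^1(Q)$. Where the two controls differ, $|\varphi_{u_\xi}-\Lambda(\xi)1_W|\le C|\xi'-\xi|$. For $u$ on the segment between them, (3.6) and (3.7) give $\|\varphi_u-\varphi_{u_\xi}\|_\infty\le C_\delta|\xi'-\xi|$. Therefore

$$\big|J(u_{\xi'})-J(u_\xi)-\delta(\beta-\alpha)|\Omega|\,\Lambda(\xi)(\xi'-\xi)\big|\le C_\delta|\xi'-\xi|^2,$$

which proves (i). Property (iv) follows from $\varphi_{u_\xi}-\varphi_{u_{\xi'}}=Y_{\xi'}-Y_\xi$ and (3.1).

The functional $J$ attains its minimum on the weakly compact set $\{u\in\mathcal U_{ad}:\ell(u)=\xi\}$. Any minimizer $u$ also minimizes the linear functional $v\mapsto\int_Q\varphi_uv$ on this set. By the bathtub principle, it satisfies the hypothesis of Lemma 5.2 for some $\lambda$. Hence $u=u_\xi$, which proves (ii).

A stationary point satisfies the hypothesis of Lemma 5.2 with $\lambda=0$. The cases $\xi=0$ and $\xi=1$ are excluded by $\Lambda(0)<0<\Lambda(1)$, so $\Lambda(\xi)=0$. The converse follows from (4.8). This proves (iii). □

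## 6 Stability with Respect to the Initial Data

Let $(P_\varepsilon)$ be the problem with initial state $y_0+\phi_\varepsilon$, and let $J_\varepsilon$ be its objective functional. As in [4], the perturbations $\phi_\varepsilon$ are bounded in $L^\infty(\Omega)$ and tend to zero in $L^2(\Omega)$.

If (P) has a unique solution, then the global solutions of $(P_\varepsilon)$ converge to it, at least weakly [4, Theorems 3.2 and 4.2]. The next theorem shows that no rate is available, even for constant perturbations.

**Theorem 6.1** *Assume (A1)–(A4), and let $\omega(\varepsilon)>0$ tend to zero as $\varepsilon\searrow0$. Then there is $y_Q\in L^\infty(Q)$ such that (P) has exactly one stationary point $\bar u$ and the following holds. For $\phi_\varepsilon\equiv\varepsilon$ and all small $\varepsilon>0$, every global solution $u^\varepsilon$ of $(P_\varepsilon)$ and its state $y^\varepsilon$ satisfy*

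$$\|u^\varepsilon-\bar u\|_1\ge\omega(\varepsilon),\qquad\|y^\varepsilon-y_{\bar u}\|_2\ge\omega(\varepsilon).$$

**Proof** Choose a homeomorphism $\omega_1$ of $[0,\infty)$ with $\omega_1(\varepsilon)^3\ge\omega(\varepsilon)+\varepsilon$ for small $\varepsilon$. Define $F$ by

$$F'''(\xi)=\operatorname{sign}(\xi-\tfrac12)\big[\omega_1^{-1}(|\xi-\tfrac12|)\big]^2,\qquad F(\tfrac12)=F'(\tfrac12)=F''(\tfrac12)=0 .$$

Then $F'$ has the sign of $\xi-\frac12$, and $F(\frac12+\omega_1(\varepsilon))\le\varepsilon^2$ for small $\varepsilon$. Theorem 3.1 provides a target for which $\bar u=u_{1/2}$ is the only stationary point. Below, the constants may depend on this target.

Put $\Phi(u)=\int_\Omega\varphi_u(0)\,dx$. Uniformly in $u\in\mathcal U_{ad}$, Taylor's formula and the adjoint equation give

$$J_\varepsilon(u)=J(u)+\varepsilon\Phi(u)+O(\varepsilon^2),\qquad|\Phi(u)-\Phi(\bar u)|\le C\|y_u-y_{\bar u}\|_2 .$$

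Take $\xi=\frac12+\omega_1(\varepsilon)$. By optimality and Theorem 3.1(i) and (iv),

$$J(\bar u)+\varepsilon\Phi(u^\varepsilon)-C\varepsilon^2\le J_\varepsilon(u^\varepsilon)\le J_\varepsilon(u_\xi)\le J(\bar u)+\varepsilon\Phi(\bar u)-c_3|\Omega|\,\varepsilon\,\omega_1(\varepsilon)+C\varepsilon^2 .$$

Hence $\|y_{u^\varepsilon}-y_{\bar u}\|_2\ge c\,\omega_1(\varepsilon)$ for some $c>0$ and all small $\varepsilon$. Both assertions now follow from $\|y^\varepsilon-y_{u^\varepsilon}\|_2\le C\varepsilon$ and $\|y_u-y_{\bar u}\|_2\le C\|u-\bar u\|_1^{1/2}$. □

The control bounds cannot be dropped in Theorems 3.1 and 6.1. We show this by the standard combination of a finite-dimensional reduction with the Łojasiewicz inequality, which goes back to Simon [14].

**Proposition 6.1** *Assume (A1) and (A2), and let $f$ be real analytic, $\kappa>0$, $\alpha=-\infty$, $\beta=\infty$, and $y_Q\in L^\infty(Q)$. Then the set $\mathcal S$ of global solutions of (P) has finitely many connected components. Moreover, there are $N$ and $C$ such that all global solutions $u^\varepsilon$ of $(P_\varepsilon)$ satisfy, for small $\varepsilon$,*

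$$\operatorname{dist}_{L^2(Q)}(u^\varepsilon,\mathcal S)\le C\|\phi_\varepsilon\|_2^{1/N}.$$

**Proof** By [4, Remark 2.4, (3.9), and Theorem 3.2], the set $\mathcal S$ and the controls $u^\varepsilon$ are bounded in $L^\infty(Q)$. Moreover, $\mathcal S$ is compact and $u^\varepsilon$ approaches $\mathcal S$ in $L^2(Q)$, hence also in $L^3(Q)$. By the analytic implicit function theorem, $J$ and $u\mapsto\varphi_u\in L^\infty(Q)$ are analytic on $L^3(Q)$.

Fix $\bar u\in\mathcal S$. By (2.2), $J''(\bar u)-\kappa I$ is a compact symmetric operator on $L^2(Q)$. Since $n\le3$, it maps $L^2(Q)$ into $L^\infty(Q)$. Let $V\subset L^\infty(Q)$ be the finite-dimensional span of its eigenfunctions with eigenvalues at most $-\kappa/2$, and let $\Pi$ be the orthogonal projection onto $V$. Then $J''(u)\ge\kappa/4$ on $V^\perp$ for $u$ near $\bar u$ in $L^3(Q)$.

For small $\xi\in V$, the equations

$$\Pi(u-\bar u)=\xi,\qquad(I-\Pi)(\kappa u+\varphi_u)=0$$

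have a solution $U(\xi)\in L^\infty(Q)$ near $\bar u$ that depends analytically on $\xi$. For $u$ near $\bar u$ and $\xi=\Pi(u-\bar u)$,

$$J(u)\ge J(U(\xi))+\frac\kappa8\|u-U(\xi)\|_2^2 .$$

So, near $\bar u$, the set $\mathcal S$ is homeomorphic to the zero set of the nonnegative analytic function $J\circ U-\min J$. Such a set is locally connected, and the function dominates a power of the distance to it [3].

By compactness, $\mathcal S$ has finitely many components, and $J(u)-\min J\ge c\operatorname{dist}_{L^2(Q)}(u,\mathcal S)^N$ near $\mathcal S$. Finally, $|J_\varepsilon-J|\le C\|\phi_\varepsilon\|_2$ on bounded subsets of $L^\infty(Q)$, which gives $J(u^\varepsilon)-\min J\le C\|\phi_\varepsilon\|_2$. □
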